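# GENERIC WELL-POSEDNESS AND NEURAL NETWORK APPROXIMATION FOR PARABOLIC PDEs WITH CONTINUOUS INTERACTION FUNCTIONS CONTROLLED AT THEIR ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $u_t=\Delta u+f(u)$ in a smooth bounded domain, where $f$ is continuous, $f(0)=0$, $f(s)s\le C_1s^2+C_2$, and $f(s)=O(|s-z|)$ at each zero $z$ of $f$. Solutions need not be unique, but we prove that strongly ordered initial data give solutions that never touch. Consequently, the problem is globally well posed outside a meagre set of data. Outside this set, every sequence of neural networks with vanishing residual converges to the solution. If $f$ is Lipschitz near its zeros, then for almost every $C^3$ datum the $L^1$-error is at most linear in the uniform residual, once the latter is small.

**2020 Mathematics Subject Classification.** 35A02, 35B51, 35K58, 65M15.

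**Key words and phrases.** Semilinear parabolic equation, non-Lipschitz nonlinearity, comparison principle, generic uniqueness, Deep Galerkin Method.

## 1 Introduction

The Deep Galerkin Method [21] approximates the solution of a PDE by a neural network with a small residual. For semilinear parabolic equations with Lipschitz nonlinearities, the residual controls the error [17]. Convergence of the training itself has recently been proved for a class of semilinear equations [22]. Kapustyan, Korol, Nesterenko and Skrynyk [11] considered $u_t=\Delta u+f(u)$ with a merely continuous $f$ and showed that the residual can be made arbitrarily small. Their convergence theorem, however, requires $f$ to be locally Lipschitz and the networks to satisfy a priori bounds.

The real obstacle is nonuniqueness. Such equations are usually treated as multivalued semiflows [10], with a weak comparison principle that orders only some pair of solutions [23]. Uniqueness is known in special situations, such as the zero datum for a nondecreasing $f$ satisfying Osgood's condition [6, 15], or nontrivial nonnegative data for concave powers [1]. Genericity theorems in the tradition of Orlicz [19] perturb $f$, and so say nothing about a given equation. The closest comparison theorems that we know of are due to Kozlov and Kuznetsov [12] and Kozlov and Nazarov [13]. They allow very rough $f$, but concern elliptic equations and solutions without critical points.

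In this paper, we fix a continuous $f$, subject to the growth condition of [11] and to a pointwise condition at its zeros. We prove a comparison principle for all pairs of solutions with strongly ordered data, across critical points and up to the boundary. It follows that the problem is well posed, and that the method converges, for generic initial data.

The proof uses the sliding method [2] and Moser's logarithmic test function [18]. The treatment of degenerate boundary points is inspired by Simon's strict maximum principle for minimal hypersurfaces [20]. The passage from strict comparison to genericity is familiar from monotone dynamics [8] and level set flows [5].

## 2 Statement of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary and outer normal $\nu$. Put $Q_T=(0,T)\times\Omega$, $\Sigma_T=(0,T)\times\partial\Omega$ and $L=\partial_t-\Delta$. We study the problem

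$$\begin{cases}Lu=f(u), & t>0,\ x\in\Omega,\\ u|_{\partial\Omega}=0,\quad u|_{t=0}=u_0.\end{cases}\tag{2.1}$$

Throughout the paper, as in [11], $f:\mathbb R\to\mathbb R$ is continuous, $f(0)=0$, and there are $C_1,C_2>0$ with

$$f(s)s\le C_1s^2+C_2,\qquad s\in\mathbb R.\tag{2.2}$$

Let $X=\{a\in C(\overline\Omega):a|_{\partial\Omega}=0\}$ and $X^k=X\cap C^k(\overline\Omega)$. A *solution* is a mild solution, that is, a function $u\in C([0,\infty);X)$ such that

$$u(t)=e^{t\Delta}u_0+\int_0^te^{(t-s)\Delta}f(u(s))\,ds,$$

where $e^{t\Delta}$ is the Dirichlet heat semigroup. The set $\mathcal S(u_0)$ of solutions is nonempty for every $u_0\in X$ [11, Theorem 3.1]. We denote by $\mathcal N$ the set of data with more than one solution.

Let $\varphi>0$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda_1$ and $\max\varphi=1$. We write $a\ll b$, and call $a,b$ *strongly ordered*, if $b-a\ge c\varphi$ for some $c>0$.

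Our main assumptions concern only the zeros of $f$:

* **(A1)** $f(s)=O(|s|)$ as $s\to0$.
* **(A2)** For every zero $z$ of $f$ there is a continuous nondecreasing $g:(0,\infty)\to(0,\infty)$ with $\int_0^1dr/g(r)=\infty$ such that
$$f(s)\operatorname{sgn}(s-z)\ge-g(|s-z|)\quad\text{for all }s\ne z\text{ near }z.$$

Both hold if $f(s)=O(|s-z|)$ at each zero $z$. An example is $f(s)=s(1-s^2)b(s)$ with an arbitrary positive continuous $b$, and this $f$ need not be Hölder continuous on any interval. Since (A2) is one-sided, it also admits $f(s)=|s-z|^{1/2}\operatorname{sgn}(s-z)$ near a zero $z\neq0$. For the error bounds we use a stronger assumption:

* **(B)** $f$ is Lipschitz in a neighbourhood of each of its zeros.

Let $W$ be the set of all networks

$$v(t,x)=\sum_{i=1}^N\alpha_i\,\sigma(a_it+b_i\cdot x+c_i),\qquad N\ge1,$$

where $\sigma\in C^2(\mathbb R)$ is bounded and nonconstant. This set is dense in $C^2(\overline Q_T)$ [9]. We consider the functional of [11] and its uniform counterpart:

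$$J(v)=\|Lv-f(v)\|^2_{L^2(Q_T)}+\|v\|^2_{L^2(\Sigma_T)}+\|v(0)-u_0\|^2_{L^2(\Omega)},$$

$$J_\infty(v)=\max\big\{\|Lv-f(v)\|_{L^\infty(Q_T)},\ \|v\|_{L^\infty(\Sigma_T)},\ \|v(0)-u_0\|_\infty\big\}.$$

We prove the following results.

1. Under (A1) and (A2), if $u_0\ll v_0$, then every solution from $u_0$ stays strongly below every solution from $v_0$ (Theorem 3.1).
2. Under the same assumptions, $\mathcal N$ is meagre and meets each line $u_0+\mathbb R\varphi$ in at most countably many points (Theorem 3.2). For $u_0\notin\mathcal N$, $J(v^N)\to0$ implies that $v^N$ converges to the solution (Theorem 3.4).
3. Under (B), for almost every datum on each such line in $X^3$, the $L^1$-error is $O(J_\infty(v))$, whatever the modulus of continuity of $f$ (Theorem 3.5).

Two examples show that $\mathcal N$ can be nonempty under (B), and that it can contain an open set if $f$ is only Hölder continuous at a zero.

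## 3 Main results

First, we collect some standard facts of the linear theory [14]. Every solution belongs to $W^{1,2}_p((\varepsilon,T)\times\Omega)$ for all $p<\infty$ and $0<\varepsilon<T$. Hence it is of class $C^{(1+\beta)/2,\,1+\beta}$ for $t>0$ and every $\beta<1$, and it lies in $C((0,\infty);X^1)$. The cone $\{a\gg0\}$ is open in $X^1$, and

$$|e^{t\Delta}a|\le Ct^{-1/2}\|a\|_\infty\,\varphi,\qquad0<t\le1.\tag{3.1}$$

If $a_n$ converges in $X$ and $h_n$ is bounded in $L^\infty(Q_T)$, then $e^{t\Delta}a_n+\int_0^te^{(t-s)\Delta}h_n\,ds$ is precompact in $C(\overline Q_T)$. In particular, solutions whose data tend to $u_0$ have a subsequence converging in every $C(\overline Q_T)$ to an element of $\mathcal S(u_0)$. We refer to these two statements as *compactness*.

We call $w$ *regular* in a set $G$ if $w\in C(\overline G)$ and the distribution $Lw$ is continuous in $G$.

**Lemma 3.1.** *Let $G$ be relatively open in $(t_1,t_2]\times\Omega$, and let $w,v$ be regular in $G$. If $Lw-f(w)<Lv-f(v)$ in $G$ and $w<v$ on $\overline G\setminus G$, then $w<v$ on $\overline G$.*

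*Proof.* Otherwise the compact set $\{w\ge v\}\subset G$ has an earliest point, at which $w=v$. In a small backward cylinder with its top centred at this point, we have $v-w\ge0$ and $L(v-w)>0$. By the maximum principle, $v-w>0$ at that point, a contradiction. $\square$

With $A=2(C_1+C_2)+1$, condition (2.2) gives

$$A|s|-f(s)\operatorname{sgn}s\ge|s|+|f(s)|,\qquad|s|\ge1.\tag{3.2}$$

So, by Lemma 3.1, every solution satisfies

$$|u(t,x)|<S(t):=(1+\|u_0\|_\infty)e^{At}.\tag{3.3}$$

Second, we show that two ordered solutions cannot share their leading term at a point. Put $\varrho=|x|+|t|^{1/2}$ and $\mathbb R^d_+=\{x_d>0\}$. A polynomial $P$ is *homogeneous of degree $k$* if $P(r^2t,rx)=r^kP(t,x)$. We use the operator

$$\mathcal A=-\Delta+\tfrac12\xi\cdot\nabla=-\gamma^{-1}\operatorname{div}(\gamma\nabla\,\cdot\,),\qquad\gamma(\xi)=e^{-|\xi|^2/4}.$$

It is symmetric in $L^2(\gamma\,d\xi)$. On polynomials in $\xi$ of degree at most $k$, its eigenvalues are $0,\frac12,\dots,\frac k2$.

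**Lemma 3.2.** *Let $D\subset\mathbb R^d$ be an open set such that each compact subset of $\mathbb R^d_+$ lies in $r^{-1}D$ for all small $r$. Let $u<v$ be continuous functions with $Lu=f(u)$ and $Lv=f(v)$ in $(-\varepsilon,0)\times D$. Let $z\in\mathbb R$, and let $P\ne0$ be a homogeneous polynomial of degree $k$ that is odd in $x_d$. Assume that $k=1$, or that $f(s)=O(|s-z|)$ as $s\to z$. Then $u$ and $v$ cannot both have the form $z+P+O(\varrho^{k+1/2})$ as $\varrho\to0$.*

*Proof.* Suppose they do. The polynomial $\psi(\xi)=\xi_d\,\partial_dP(-1,\xi)$ is nonzero, odd in $\xi_d$, and of degree at most $k$. Therefore

$$\int_{\mathbb R^d_+}|\nabla\psi|^2\gamma\le\frac k2\int_{\mathbb R^d_+}\psi^2\gamma.$$

Take $(|\psi|-\delta)_+$ on $\mathbb R^d_+$ with small $\delta>0$, cut it off at a large radius, and normalize. We obtain a Lipschitz function $\zeta$ with compact support in $\{\xi_d>0,\ \partial_dP(-1,\xi)\ne0\}$ such that

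$$\int\zeta^2\gamma=1,\qquad\int|\nabla\zeta|^2\gamma\le\frac k2+\frac18.\tag{3.4}$$

Put $r=e^{-\tau/2}$ and $U(\tau,\xi)=r^{-k}(u(-r^2,r\xi)-z)$, and define $V$ from $v$ in the same way. Both functions solve

$$U_\tau=-\mathcal AU+\frac k2U+f_r(U),\qquad f_r(s)=r^{2-k}f(z+r^ks).$$

Under either assumption, $f_r=O(r)$ on bounded sets. On compact subsets of $\mathbb R^d_+$, both $U$ and $V$ equal $P(-1,\cdot)+O(r^{1/2})$.

By interior estimates, $U$ and $V$ are bounded in $W^{1,2}_p$ near $[\tau,\tau+1]\times\operatorname{supp}\zeta$, uniformly for large $\tau$. Their gradients therefore converge uniformly on $\operatorname{supp}\zeta$ to $\nabla P(-1,\cdot)$. Write $w=V-U$ and $U_\theta=U+\theta w$ for $\theta\in[0,1]$. For large $\tau$, we have on $\operatorname{supp}\zeta$

$$|\partial_dU_\theta|\ge c>0,\qquad0<w\le Ce^{-\tau/4}.\tag{3.5}$$

Multiplying the equation for $w$ by $\zeta^2\gamma/w$ and using (3.4), we get

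$$\frac d{d\tau}\int\zeta^2\gamma\log w=\int\big(|\zeta\nabla\log w-\nabla\zeta|^2-|\nabla\zeta|^2\big)\gamma+\frac k2+I(\tau)\ge-\frac18+I(\tau),$$

where, for a.e. $\tau$,

$$I(\tau)=\int\frac{f_r(V)-f_r(U)}{V-U}\,\zeta^2\gamma\,d\xi=-\int_0^1\!\!\int f_r(U_\theta)\,\partial_d\Big(\frac{\zeta^2\gamma}{\partial_dU_\theta}\Big)d\xi\,d\theta.$$

If $f_r\in C^1$, the last equality follows from $f_r'(U_\theta)=\partial_d(f_r(U_\theta))/\partial_dU_\theta$ by integration by parts. For continuous $f_r$ it follows by uniform approximation, with $U$ and $V$ fixed. Hence

$$|I(\tau)|\le Ce^{-\tau/2}\Big(1+\int_{\operatorname{supp}\zeta}\big(|D^2U|+|D^2V|\big)\Big),$$

so $I$ is integrable at infinity. Thus $\int\zeta^2\gamma\log w\ge-\tau/8-C$, which contradicts (3.5). $\square$

The next statement is a boundary point lemma for the difference of two solutions.

**Lemma 3.3.** *Assume (A1). If $u,v$ are solutions and $u<v$ in $(0,t_0)\times\Omega$, then $\partial_\nu(v-u)(t_0,\cdot)<0$ on $\partial\Omega$.*

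*Proof.* This derivative is nonpositive. Suppose that it vanishes at $x_0$. Move $(t_0,x_0)$ to the origin, with inner normal $e_d$. Take boundary normal coordinates $y=x+O(|x|^2)$, with $y_d=\operatorname{dist}(x,\partial\Omega)$. In these coordinates the Laplacian has no terms $\partial_i\partial_d$ with $i<d$.

Extend its leading coefficients evenly in $y_d$, and let $\hat u$ be the odd extension of $u$. By (A1) and (3.3), $|f(u)|\le C|u|$. So, near the origin, $\hat u\in W^{1,2}_p$ and

$$\Big|\partial_t\hat u-\sum a_{ij}(y)\partial_i\partial_j\hat u\Big|\le C(|\hat u|+|\nabla\hat u|),\tag{3.6}$$

where the $a_{ij}$ are Lipschitz and $a_{ij}(0)=\delta_{ij}$. The same holds for $\hat v$.

*Step 1.* We claim that if $\hat u=O(\varrho^{k-1/2})$ for $t\le0$ and an integer $k\ge1$, then

$$\hat u=P_u+O(\varrho^{k+1/2}),\tag{3.7}$$

where $P_u$ is a homogeneous caloric polynomial of degree $k$, possibly zero. Such expansions are classical (cf. [7]); we include the argument.

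Let $\mathcal C_r=(-r^2,0]\times B_r$ and $p>d+2$. By (3.6) and interior estimates, the $L^p$-mean of $r|\nabla\hat u|+r^2|D^2\hat u|$ over $\mathcal C_r$ is $O(r^{k-1/2})$. So the $L^p$-mean of $(\partial_t-\Delta_y)\hat u$ is $O(r^{k-3/2})$.

For $r_j=2^{-j}$ and large $j$, let $h_j$ be the caloric function in $\mathcal C_{r_j}$ equal to $\hat u$ on the parabolic boundary. Then $|\hat u-h_j|\le Cr_j^{k+1/2}$. Hence the derivatives of $h_{j+1}-h_j$ of parabolic order $m$ are $O(r_j^{k+1/2-m})$ on $\mathcal C_{r_{j+2}}$.

Let $T_j$ be the Taylor polynomial of $h_j$ at the origin of parabolic degree $k$. Summation over $j$ shows that $T_j$ converges to a caloric polynomial $P_u$ and that, on $\mathcal C_{r_{n+1}}$,

$$|P_u-T_n|\le Cr_n^{k+1/2},\qquad|h_n-T_n|\le Cr_n^{k+1}\sum_{j=0}^nr_j^{-1/2}\le Cr_n^{k+1/2}.$$

This gives (3.7). The terms of $P_u$ of degree less than $k$ vanish because $\hat u=O(\varrho^{k-1/2})$. Since $\hat u$ is odd in $y_d$, so is $P_u$.

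*Step 2.* We use two known theorems.

* If a function satisfies (3.6) in a backward cylinder and its restriction to the top has a zero of infinite order at the centre, then this restriction vanishes on the ball of half the radius [4, Theorem 1].
* A solution of $|Lu|\le C|u|$ with zero Dirichlet data that vanishes at some time also vanishes at all earlier times [16].

Suppose that $\hat u=O(\varrho^n)$ for every $n$. The first theorem, applied at the origin and then along chains of balls in $\Omega$, shows that $u$ vanishes identically at the time of contact. By the second, it vanishes at all earlier times. Since $u<v$, this cannot happen for both $u$ and $v$.

Both $\hat u$ and $\hat v$ are $O(\varrho)$. Applying Step 1 for $k=1,2,\dots$, we therefore reach a first $k$ for which $P_u$ and $P_v$ are not both zero. Since $y=x+O(|x|^2)$, the expansions (3.7) also hold in the variables $(t,x)$.

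*Step 3.* We show that $P_u=P_v$. For $k=1$, this is the assumed equality of the normal derivatives. For $k\ge2$, the polynomial $q=(P_v-P_u)(-1,\cdot)$ satisfies $\mathcal Aq=\frac k2q$, while $\mathcal A\xi_d=\frac12\xi_d$. Hence $\int q\,\xi_d\,\gamma=0$. But $q\,\xi_d\ge0$, because $u<v$ and $q$ is odd in $\xi_d$. So $q=0$.

Thus $P_u=P_v\ne0$, contrary to Lemma 3.2 with $z=0$. $\square$

We can now prove the comparison principle.

**Theorem 3.1.** *Assume (A1) and (A2). Let $u_0,v_0\in X$ and $u_0\ll v_0$. Then $u(t)\ll v(t)$ for all $u\in\mathcal S(u_0)$, $v\in\mathcal S(v_0)$ and $t\ge0$.*

*Proof.* By (3.1), $v(t)-u(t)\ge(ce^{-\lambda_1t}-C\sqrt t\,)\varphi$, so the assertion holds for small $t$. Suppose that it fails for the first time at $t_0>0$. By Lemma 3.3, the set

$$\mathcal K=\{x\in\Omega:u(t_0,x)=v(t_0,x)\}$$

is a nonempty compact subset of $\Omega$.

*Step 1: sliding in space and time.* Choose open sets with $\mathcal K\subset D'\Subset D\Subset\Omega$. Consider all pairs of points $(t,x),(s,y)\in[t_0/2,t_0]\times\overline D$ such that

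$$|t-s|\le\varepsilon,\qquad|x-y|\le\varepsilon,\qquad u(t,x)\ge v(s,y).$$

They form a nonempty compact set. As $\varepsilon\to0$, both points of every such pair approach $\{t_0\}\times\mathcal K$ uniformly. Fix $\varepsilon<\min\{t_0/8,\operatorname{dist}(D',\partial D)\}$ so small that all these pairs have $t,s>3t_0/4$ and $x,y\in D'$.

Choose a pair $(t^*,x^*),(s^*,y^*)$ that minimizes $t+s$. The substitution $(u,v,f)\mapsto(-v,-u,-f(-\,\cdot))$ preserves our assumptions, so we may suppose that $s^*\le t^*$. Put

$$\tilde u(s,y)=u(s+t^*-s^*,\ y+x^*-y^*).$$

By minimality, $\tilde u<v$ on $[t_0/2,s^*)\times\overline{D'}$. The set

$$\mathcal K'=\{y\in\overline{D'}:\tilde u(s^*,y)=v(s^*,y)\}$$

is a compact subset of $D'$ containing $y^*$.

Let $y\in\mathcal K'$, $z=v(s^*,y)$ and $B=B_\varepsilon(y)$. Minimality also gives

$$u<z\quad\text{on }[t^*-\varepsilon,t^*)\times\overline B.\tag{3.8}$$

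The spatial gradients of $\tilde u$ and $v$ at $(s^*,y)$ coincide. If they were nonzero, then after a translation and a rotation both functions would equal $z+cx_d+O(\varrho^{3/2})$ with $c\ne0$. This is excluded by Lemma 3.2. So the point $\bar x=y+x^*-y^*\in\overline B$ satisfies

$$u(t^*,\bar x)=z,\qquad\nabla u(t^*,\bar x)=0.\tag{3.9}$$

*Step 2: we show that $f(z)>0$.* Suppose that $f(z)\le0$. Then $f(z-r)\le g(r)$ for small $r>0$, where $g$ is given by (A2) if $f(z)=0$, and $g(r)=r$ otherwise. Replacing $g(r)$ by $\int_1^2g(\theta r)\,d\theta$, we may assume that $g\in C^1$.

The solution of $\Phi'=g(\Phi)$, $\Phi(0)=1$, exists on $(-\infty,0]$ because $\int_0^1dr/g=\infty$. It is positive, increasing and convex, and $\Phi(-\infty)=0$.

Let $\varphi_B>0$ be the first Dirichlet eigenfunction of $B$, with eigenvalue $\lambda_B$, and put

$$\ell(t,x)=ae^{-\lambda_Bt}\varphi_B(x)-\frac{\varepsilon^2-|x-y|^2}{d}.$$

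Then $L\ell=-2$ and $\ell=0$ on $\partial B$. For large $a$, we have $\ell\ge\operatorname{dist}(x,\partial B)$ on $[t^*-\varepsilon,t^*]\times\overline B$. For large $M$, the function $\beta=\Phi(\ell-M)-\Phi(-M)\ge0$ is uniformly small there, and

$$L(z-\beta)\ge2g(\Phi(\ell-M))>f(z-\beta).$$

By (3.8) and Lemma 3.1, $u<z-\beta$ on $[t^*-\varepsilon,t^*)\times\overline B$ if $M$ is large. Hence $u(t^*,x)\le z-c\operatorname{dist}(x,\partial B)$ on $\overline B$ with some $c>0$. This contradicts (3.9).

*Step 3: dilation.* By Step 2, $f(\tilde u)>0$ on $\{s^*\}\times\mathcal K'$. Choose a cylinder $G=(s_1,s^*]\times D''$, with $t_0/2<s_1<s^*$ and $\mathcal K'\subset D''\Subset D'$, such that $f(\tilde u)>0$ on $\overline G$. We have $\tilde u<v$ on the compact set $\overline G\setminus G$. For $\mu<1$ close to $1$, the function

$$w(s,y)=\tilde u\big(s^*+\mu^2(s-s^*),\ y^*+\mu(y-y^*)\big)$$

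is therefore below $v$ on $\overline G\setminus G$, and

$$Lw-f(w)=(\mu^2-1)f(w)<0\quad\text{in }G.$$

Lemma 3.1 gives $w<v$ in $G$. But $w=v$ at $(s^*,y^*)$, a contradiction. $\square$

**Theorem 3.2.** *Assume (A1) and (A2).*

1. *The set $\mathcal N$ meets every line $u_0+\mathbb R\psi$, where $u_0,\psi\in X$ and $\psi\gg0$, in at most countably many points. It is meagre in $X$, and it is null for every Gaussian measure on $X^1$ with full support.*
2. *If $u_0\notin\mathcal N$, $u_0^n\to u_0$ in $X$ and $u^n\in\mathcal S(u_0^n)$, then $u^n$ converges to the solution with datum $u_0$ in $C([0,T];X)$ for every $T$.*
3. *Let $u_0\in X$, $T>0$ and $u^\lambda\in\mathcal S(u_0+\lambda\varphi)$. For a.e. $\lambda\in\mathbb R$ there is $C_\lambda$ such that*
$$\|v-u^\lambda\|_{L^1(Q_T)}\le C_\lambda h$$
*for all $h\in(0,1]$ and all solutions $v$ with $|v(0)-u^\lambda(0)|\le h\varphi$.*

*Proof.* For a rational point $(t,x)\in(0,\infty)\times\Omega$ and rationals $a<b$, consider the set of data that have solutions $u,v$ with $u(t,x)\le a$ and $v(t,x)\ge b$. The union of these countably many sets is $\mathcal N$. Each of them is closed by compactness. By Theorem 3.1, none contains two strongly ordered points. So each meets every line parallel to $\psi\gg0$ at most once, and in particular is nowhere dense.

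A Gaussian measure on $X^1$ with full support has a dense Cameron–Martin space, which therefore contains some $\psi\gg0$. Its conditional measures on the lines parallel to $\psi$ have no atoms [3]. This proves the first assertion. The second follows from compactness.

For the third, Theorem 3.1 shows that $M(\lambda)=\int_{Q_T}u^\lambda$ is increasing, and hence differentiable almost everywhere. At a point of differentiability,

$$M(\lambda+h)-M(\lambda-h)\le C_\lambda h,\qquad0<h\le2.\tag{3.10}$$

Both $v$ and $u^\lambda$ lie between $u^{\lambda-2h}$ and $u^{\lambda+2h}$, so (3.10) gives the estimate. $\square$

Next, we extend the comparison principle to approximate solutions. A residual of size $\eta$ is compensated by a shift of the datum of the same order.

**Theorem 3.3.** *Assume (B), and let $T>0$ and $u_0\in X^3$. There are $K,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$, $v$ is regular in $(0,T]\times\Omega$, and $J_\infty(v)\le\eta$, then*

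$$u^--K\eta\le v\le u^++K\eta\quad\text{in }Q_T$$

*for all $u^\pm\in\mathcal S(u_0\pm K\eta\varphi)$.*

*Proof.* By symmetry, it suffices to prove the lower bound. Put $h=K\eta$ and $u=u^-$. The constants below depend only on $f,\Omega,T,u_0$. We choose $K$ after them and $\eta_0$ last, so $h$ is as small as we need.

On $[0,T+1]\times\overline\Omega$ we have $|u|\le R$, $|\nabla u|\le C$ and $|u(t)-u(0)|\le Ct$, and $u$ is uniformly Hölder continuous. Let $Z$ be the set of zeros of $f$ in $[-R,R]$. Choose $\delta,\Lambda,m>0$ such that

* $f$ is $\Lambda$-Lipschitz on $\{s:\operatorname{dist}(s,Z)\le5\delta\}$;
* $|f(s)|\ge m$ whenever $|s|\le R$ and $\operatorname{dist}(s,Z)\ge\delta/2$.

Put $\rho=\operatorname{dist}(u,Z)$ and $E=\{\rho\ge\delta\}\cap\overline Q_T$. Since $0\in Z$, we have $\varphi\ge c$ on $E$. By local Schauder estimates, $Du=(u_t,\nabla u)$ is uniformly bounded and Hölder continuous in a neighbourhood of fixed size of each point of $E$ with $\rho\le4\delta$.

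Lemma 3.1 gives $v\ge u_0-2\eta-Ct$ for $t\le1/C$. Let $t_1=c_0h$ with a small constant $c_0$, and let $K$ be large. Then

$$v(t,x)>u(s,y)\quad\text{if }(t,x)\in E,\ t\le t_1,\ 0\le s\le2t_1,\ |y-x|\le t_1.\tag{3.11}$$

Let $t^*>t_1$ be the first time at which $v\le u$ at some point of $E$, with $t^*=T$ if there is no such point. Denote by $\mathcal P(t,\varepsilon)$ the property

$$v(Y)>u(Y+H)\quad\text{for all }Y=(s,y)\in E\text{ with }t_1\le s\le t\text{ and all }H\in\mathbb R^{1+d},\ |H|\le\varepsilon.$$

By (3.11), $\mathcal P(t_1,t_1)$ holds. We claim that there are constants $\tau,\kappa\in(0,1)$ and $C_*$ such that

$$\mathcal P(t,\varepsilon)\ \text{ and }\ C_*\eta\le\varepsilon\le t_1\quad\Longrightarrow\quad\mathcal P(t',\kappa\varepsilon),\qquad t'=\min\{t+\tau,t^*\}.\tag{3.12}$$

The three steps below concern times up to $t'$.

*Step 1: $v-u\ge c_1\varepsilon$ where $\rho=3\delta$.* Let $(s,y)$ be such a point. Choose constants $\tau,r$ so small that $2\delta\le\rho\le4\delta$ on the cylinder $[(s-3\tau)_+,s]\times\overline{B_r(y)}$. On this cylinder, $q=\min\{v-u,\delta\}$ is nonnegative and satisfies $Lq+\Lambda q\ge-\eta$ weakly.

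If $s\le3\tau$, then $q\ge ch\ge c\varepsilon$ on $\{0\}\times B_r(y)$.

If $s>3\tau$, then $(s-2\tau,s-\tau)\subset[t_1,t]$. Test $Lu=f(u)$ with a translate of a fixed nonnegative bump function, supported in $(s-2\tau,s-\tau)\times B_{r/2}(y)$. On that set $f(u)$ has constant sign and $|f(u)|\ge m$. Hence $|Du|\ge c$ at one of its points $(s',y')$. Apply $\mathcal P(t,\varepsilon)$ with $H=\varepsilon Du(s',y')/|Du(s',y')|$. By the Hölder continuity of $Du$, we get $q(s',\cdot)\ge c\varepsilon$ on a ball of fixed radius around $y'$.

In both cases, comparison with the Dirichlet heat semigroup of $B_r(y)$ yields $q(s,y)\ge c\varepsilon-C\eta$. This is at least $c_1\varepsilon$ if $C_*$ is large.

*Step 2: the region $\rho<3\delta$.* Put

$$\beta(s,y)=c_1\varepsilon e^{-(\lambda_1+\Lambda)s}\varphi(y)-2\eta e^{(\Lambda+1)s}.$$

Then $|\beta|\le\delta$ and $L\beta\le-\Lambda|\beta|-2\eta$. So $L(u+\beta)-f(u+\beta)\le-2\eta$ in this region. We have $u+\beta<v$ at time $0$, on $\Sigma_T$, and, by Step 1, where $\rho=3\delta$. Lemma 3.1 gives $v>u+\beta$. For large $C_*$, it follows that

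$$v\ge u-C\eta\ \text{ where }\rho<3\delta,\qquad v\ge u+c_2\varepsilon\ \text{ where }\rho=\delta.\tag{3.13}$$

*Step 3: the region $E$.* On the part of $E$ where $\pm f(u)>0$ and $t_1\le s\le t'$, consider

$$w(s,y)=u\big((\mu^2s,\mu y)+H\big),\qquad\mu^2=1\mp2\eta/m,\quad|H|\le2\kappa\varepsilon.$$

We first fix a small $\kappa\le1/6$, and then enlarge $C_*$ so that $|(\mu^2s,\mu y)-(s,y)|\le\kappa\varepsilon$. The argument of $u$ is then displaced by at most $3\kappa\varepsilon$. Hence $|w-u|\le\delta/2$, and

$$Lw-f(w)=(\mu^2-1)f(w)\le-2\eta.$$

Where $\rho=\delta$, we have $w\le u+C\kappa\varepsilon<v$ by (3.13), since $\kappa$ is small. At $s=t_1$, we have $w<v$ by (3.11). Lemma 3.1 gives $w<v$ throughout. At a given point, every displacement of length at most $\kappa\varepsilon$ is produced by an admissible $H$. This proves (3.12).

Finally, let $n=\lceil T/\tau\rceil$ and take $K$ so large that $\kappa^nc_0K\ge C_*$. After $n$ applications of (3.12), we have $v>u$ on $E$ up to and including the time $t^*$. Hence $t^*=T$. Together with (3.13), this gives $v\ge u-C\eta\ge u-K\eta$ in $Q_T$. $\square$

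We now turn to neural networks. No a priori bounds are imposed on them.

**Theorem 3.4.** *Let $u_0\in X$ and $T>0$. Every sequence $\{v^N\}\subset W$ with $J(v^N)\to0$ is precompact in $L^2(Q_T)$. The limit points of all such sequences are exactly the restrictions to $Q_T$ of the elements of $\mathcal S(u_0)$.*

*In particular, under (A1) and (A2), for every $u_0$ outside the meagre set $\mathcal N$, each such sequence converges in $L^2(Q_T)$ to the unique solution.*

*Proof.* Let $u\in\mathcal S(u_0)$. Then $J(u(\cdot+\varepsilon))=\|u(\varepsilon)-u_0\|_{L^2}^2\to0$ as $\varepsilon\to0$. For $p>d+2$, the functional $J$ is continuous on $W^{1,2}_p(Q_T)$, and $W$ is dense in this space. So $u$ is a limit of networks with $J\to0$.

Conversely, let $v\in C^2(\overline Q_T)$ and $q=(|v|-S)_+$, with $S$ from (3.3). Kato's inequality and (3.2) give

$$Lq-Aq+(|v|+|f(v)|)\mathbf 1_{\{|v|>S\}}\le|Lv-f(v)|.$$

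Moreover, $q\le|v|$ on $\Sigma_T$ and $q(0)\le|v(0)-u_0|$. By Green's formula and the trace theorems, every nonnegative $\psi\in W^{1,2}_2(Q_T)$ vanishing on $\Sigma_T$ satisfies

$$\int_{Q_T}q\,(-\psi_t-\Delta\psi-A\psi)+\int_{\{|v|>S\}}(|v|+|f(v)|)\psi\le CJ(v)^{1/2}\|\psi\|_{W^{1,2}_2}.$$

We take for $\psi$ first the solution of $-\psi_t-\Delta\psi-A\psi=q$ with $\psi(T)=0$, and then $e^{-At}\varphi$. This yields

$$\|q\|_{L^2(Q_T)}+\int_{\{|v|>S\}}(|v|+|f(v)|)\varphi\le CJ(v)^{1/2}.\tag{3.14}$$

Let $\tilde f(s)=f(\Pi s)$, where $\Pi$ is the truncation at $\pm S(T)$, and define

$$\mathcal Fv(t)=e^{t\Delta}u_0+\int_0^te^{(t-s)\Delta}\tilde f(v(s))\,ds.$$

By (3.14), $\int_{Q_T}|f(v)-\tilde f(v)|\varphi\le CJ(v)^{1/2}$. Test the equation for $v-\mathcal Fv$ with the solution of

$$-\psi_t-\Delta\psi=\operatorname{sgn}(v-\mathcal Fv),\qquad\psi|_{\Sigma_T}=0,\quad\psi(T)=0.$$

Since $|\psi|\le C\varphi$ and $|\partial_\nu\psi|\le C$, we obtain

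$$\|v-\mathcal Fv\|_{L^1(Q_T)}\le CJ(v)^{1/2}.\tag{3.15}$$

Now let $J(v^N)\to0$. By compactness and (3.15), along a subsequence $\mathcal Fv^N$ converges uniformly to some $u$, and $v^N\to u$ almost everywhere. By (3.14), $|u|\le S$ and $v^N-\Pi v^N\to0$ in $L^2(Q_T)$. Dominated convergence now gives $v^N\to u$ in $L^2(Q_T)$ and $u=\mathcal Fu$. Since $\tilde f(u)=f(u)$, the function $u$ is a mild solution on $[0,T]$, and it can be continued to $[0,\infty)$. The last assertion follows from Theorem 3.2. $\square$

**Theorem 3.5.** *Assume (B), and let $a\in X^3$ and $T>0$. For a.e. $\lambda\in\mathbb R$, problem (2.1) with $u_0=a+\lambda\varphi$ has a unique solution $u$, and there are $C,\eta_1>0$ such that every $v\in W$ with $J_\infty(v)\le\eta_1$ satisfies*

$$\|v-u\|_{L^1(Q_T)}\le CJ_\infty(v).\tag{3.16}$$

*If, in addition, $f$ is locally $\alpha$-Hölder continuous and $p>\max\{1+d/2,\,1/\alpha\}$, then, after changing the constants, every $v\in W$ with $J(v)\le\eta_1$ satisfies*

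$$\|v-u\|_{L^1(Q_T)}\le CJ(v)^{\alpha/(2p)}.\tag{3.17}$$

*Proof.* Take $\lambda$ such that $u_0\notin\mathcal N$ and (3.10) holds for the line through $a$. Theorem 3.1 places $u$ between the functions $u^\pm$ of Theorem 3.3. If $J_\infty(v)\le\eta$ and $\eta$ is small, then

$$\|v-u\|_{L^1(Q_T)}\le M(\lambda+K\eta)-M(\lambda-K\eta)+K\eta|Q_T|\le C\eta.$$

This proves (3.16), in fact for every regular $v$.

For (3.17), put $v_1=\mathcal Fv$ and $v_2=\mathcal Fv_1$. Since $\tilde f$ is bounded and $p\alpha>1$, we have $|\tilde f(s)-\tilde f(s')|^p\le C|s-s'|$. Using $p>1+d/2$ and (3.15), we get

$$\|v_1-v_2\|_\infty\le C\|\tilde f(v)-\tilde f(v_1)\|_{L^p(Q_T)}\le CJ(v)^{1/(2p)}.$$

The function $v_2$ is regular, has the exact initial and boundary values, and satisfies

$$|Lv_2-\tilde f(v_2)|=|\tilde f(v_1)-\tilde f(v_2)|\le CJ(v)^{\alpha/(2p)}.$$

When the right-hand side is less than $1$, (3.2) and Lemma 3.1, applied to $\tilde f$, give $|v_2|<S$. Thus $\tilde f(v_2)=f(v_2)$, and (3.16) applies to $v_2$. Adding the bounds for $v-v_1$, $v_1-v_2$ and $v_2-u$, we obtain (3.17). $\square$

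Finally, we show that neither the exceptional set nor the control at the zeros can be removed.

**Example 3.1.** Let $\Omega=(-\pi/2,\pi/2)$ and $f(s)=s+(s-1)_+^{1/4}$. Then (B) holds, and $\cos x$ is a stationary solution. We show that $\cos x\in\mathcal N$.

Take $\varepsilon>0$, $u^\varepsilon\in\mathcal S((1+\varepsilon)\cos x)$ and $w=u^\varepsilon-\cos x$. By Theorem 3.1, $w>0$, so $Lw\ge(w-x^2/2)_+^{1/4}$. We claim that

$$w(t,x)>\kappa t^2\quad\text{for }|x|\le\sqrt t\le1,$$

with a small $\kappa\in(0,1)$ independent of $\varepsilon$.

Suppose that $(t,x)$ is an earliest point where this fails. Then $Lw(s,y)\ge(\kappa s^2/2)^{1/4}$ for $s\le t/2$ and $|y|\le\sqrt\kappa\,s$. The Dirichlet heat kernel from these points to $(t,x)$ is at least $ct^{-1/2}$. Hence

$$w(t,x)\ge ct^{-1/2}\int_0^{t/2}\sqrt\kappa\,s\,(\kappa s^2)^{1/4}\,ds=c'\kappa^{3/4}t^2>\kappa t^2$$

for small $\kappa$, a contradiction. Letting $\varepsilon\to0$, we obtain a second solution, which satisfies $u(t,0)\ge1+\kappa t^2$ for $t\le1$.

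**Example 3.2.** Let $f(s)=|s|^\alpha$ with $0<\alpha<1$, and let $\Omega$ be arbitrary. Then $\mathcal N$ contains a ball of $X$.

Indeed, let $\|u_0+\varphi\|_\infty\le\varepsilon$. For small $\varepsilon$, (3.1) gives

$$u(\varepsilon)\le(-e^{-\lambda_1\varepsilon}+C\sqrt\varepsilon\,)\varphi\le0.$$

Continue $u$ by solving $Lu=(\max\{-u,0\})^\alpha$. This nonlinearity is nonincreasing, so the usual comparison principle applies. Thus $u$ stays nonpositive and therefore solves (2.1). Comparison with a spatially constant solution shows that it vanishes in finite time. After that, it may either remain zero or follow the positive solution with zero datum constructed in [6] (see also [15, Theorem 2.5]).

*Remark.* Conditions (A1) and (A2) are sufficient for generic uniqueness, but not necessary: every nonincreasing $f$ gives uniqueness for all data. Theorems 3.4 and 3.5 apply to any networks with a small residual, and make no claim that a particular training algorithm finds them.
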